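# The price of unknown dependence in equitable relief allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reallocation of prepositioned relief supplies when only marginal demand information is available and every location must be protected against its own worst-case joint distribution. Risk is evaluated by the Shortage Severity Measure. We show that a plan made for a single distribution, under which all demands rise together, can be converted in polynomial time into one policy that protects all locations under all admissible distributions.

Suppose that either finitely supported marginals are known, or their ranges, means and mean absolute deviations are. With a common stock, the conversion multiplies each location's risk by at most 3/2. In a network whose listed routes each use at most $h$ capacitated resources, it increases no location's risk if capacities are multiplied by $2+2\ln h$. With uncapacitated roads, this means doubling the depot stocks. Relative to the single-distribution plan, the constants 3/2 and 2 and the order $\log h$ are best possible. If the deviations are only bounded above, our risk bounds are multiplied by 4/3. This gives a 2-approximation for the model of Li, Delage, Zhu, Pinedo and Ma, whose affine policies we show can lose an unbounded factor.

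**Key words:** disaster preparedness, equity, distributionally robust optimization, comonotonicity, approximation

## 1 Introduction

A humanitarian organization can often estimate how much relief each region may need. It knows much less about which regions will need relief at the same time. If it promises every region a limit on the risk of shortage, that promise should survive any dependence among the demands.

Li et al. (2024) formalize this goal. Each location evaluates its shortage under the distribution that is worst for that location, and the resulting risks are minimized lexicographically. Their exact formulation has exponential size. Their affine approximation performs well in experiments but has no guarantee.

The difficulty is specific to equity. For the *total* shortage of a common stock, the worst case is known: the demands are comonotone, meaning that they rise together. For an *individual* location this is false. A low-priority location may suffer most when its competitors take turns exhausting the stock. Thus one policy faces as many adversaries as there are locations, and it cannot be optimized separately at each demand realization.

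### 1.1 Research Questions

- *How much can unknown dependence cost an individual location?* We ask whether the loss relative to the comonotone case grows with the number of locations.
- *How much extra supply compensates for it?* The answer should cover depots with limited reach and roads with limited capacity.
- *Can an equitable policy with a proven guarantee be computed efficiently?* In particular, do affine policies provide one?

### 1.2 Contributions

1. *Model.* We compare the robust problem with a relaxation that retains only a comonotone distribution. Theorem 1 shows that the gap is bounded independently of the number of locations, for every location simultaneously.

| Network | Capacity multiplier | Risk multiplier: known marginals or deviations | Risk multiplier: upper-bounded deviations |
|---|---|---|---|
| Common stock | $1$ | $3/2$ | $2$ |
| Depots, uncapacitated roads | $2$ | $1$ | $4/3$ |
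| At most $h$ resources per route | $2+2\ln h$ | $1$ | $4/3$ |

2. *Solution approach.* For given capacities and risk targets, one linear program either proves that the targets are unattainable or yields an explicit policy that meets them up to these multipliers. The guarantee carries over to lexicographic equity.

3. *Tightness.* For known marginals or deviations, Theorem 2 shows that the gaps 3/2 and 2 are exact and that the order $\log h$ is necessary. Proposition 3 shows that affine policies have no finite approximation ratio, even with four locations.

Section 2 reviews related work and Section 3 states the model. Section 4 presents the policies, Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in the appendix.

**Notations.** We write $x^+=\max(x,0)$ and $[K]=\{1,\dots,K\}$. The vector $\mathbf 1_S$ is the indicator of a set $S$. Vector inequalities are componentwise.

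## 2 Literature Review

### 2.1 Two-stage Distributionally Robust Optimization

Ben-Tal and Hochman (1972) identify the extremal three-point law for a given range, mean and mean absolute deviation (MAD). Postek et al. (2018) apply it in robust optimization. Long et al. (2024) show that a comonotone distribution is the worst case for a supermodular recourse cost. Agrawal et al. (2012) bound the loss from assuming independence.

Lifted affine rules are developed by Bertsimas et al. (2019), and truncated linear rules by See and Sim (2010). Georghiou et al. (2026) give conditions under which affine rules are optimal. Qi and Yang (2026) recover optimal policies by generating dual extreme points. These exactness and approximation results concern one aggregate objective.

### 2.2 Individual Service Guarantees

Zhong et al. (2018) characterize the fill rates that a pooled stock can deliver, and Jiang et al. (2023) treat general service constraints. Their policies are built for a given joint distribution. Contention resolution also seeks a guarantee for each participant. Dughmi (2020) studies it under correlation, including the role of knowing the distribution. Bernard et al. (2026) compute comonotone risk-sharing rules that minimize the worst total risk over finitely many models.

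### 2.3 Equity

Satisficing measures are due to Brown and Sim (2009). Qi (2017) minimizes such measures lexicographically in appointment systems, and Li et al. (2024) bring this approach to disaster relief. Their measure is a robust version of the buffered probability of exceedance (Mafusalov and Uryasev, 2018).

### 2.4 Distinction from Past Literature

The closest result is that of Long et al. (2024). It does not apply here, because individual shortages need not be supermodular and all locations share one policy. We use their comonotone distribution as a relaxation and determine how much it can understate individual risks. To our knowledge, no guarantee independent of the number of locations was previously known for this problem.

## 3 Problem Formulation

### 3.1 A Two-stage Model

Let $\mathcal L$ be a set of $n$ locations and $\mathcal R$ a finite set of resources, such as depots and roads. Before the disaster, capacities $c$ are chosen from a set $\mathcal C\subseteq\mathbb R_+^{\mathcal R}$, which may involve integer decisions.

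A finite list of routes is given. Route $e$ serves location $i(e)$. Each unit sent along it uses one unit of every resource in a nonempty set $\mathcal R_e$. Let $h=\max_e|\mathcal R_e|$. Write $\mathcal E_i$ for the routes serving $i$ and $\mathcal E^r$ for those using $r$. The feasible shipments are

$$\mathcal Y(c)=\Big\{y\ge0:\ \sum_{e\in\mathcal E^r}y_e\le c_r\ \text{ for all } r\in\mathcal R\Big\}.$$

After the disaster, a scenario $s$ and demands $d\ge0$ are observed. A *policy with capacities $c$* is a measurable map $y(s,d)\in\mathcal Y(c)$. It leaves the shortages

$$u_i=\Big(d_i-\sum_{e\in\mathcal E_i}y_e(s,d)\Big)^+.$$

The case $h=1$ describes depots that each reach an arbitrary subset of locations over uncapacitated roads. The *pooled* case has one resource and one route per location. The model of Li et al. (2024) is pooled, since its unrestricted transfers can implement any division of the total stock.

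### 3.2 Scenario-wise Ambiguity Sets

There are finitely many scenarios, with known positive probabilities. The nonempty ambiguity set $\mathcal F$ contains all joint distributions consistent with one of the following types of information on each $d_i$, conditional on each scenario.

- **(M)** Its distribution is known and finitely supported.
- **(E)** It lies in a bounded interval $[\underline d,\overline d]$, has mean $\mu$, and has MAD equal to $\nu$.
- **(U)** It lies in a bounded interval $[\underline d,\overline d]$, has mean $\mu$, and has MAD at most $\nu$.

The parameters may depend on $i$ and $s$. Type (U) is the set used by Li et al. (2024). Throughout,

$$\kappa=1\ \text{ for (M) and (E)},\qquad \kappa=4/3\ \text{ for (U)}.$$

### 3.3 Shortage Severity and Equity

**Definition 1 (Li et al., 2024).** For a tolerance $\tau\ge0$, the *Shortage Severity Measure* (SSM) of a bounded shortage $u\ge 0$ is

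$$\rho_\tau(u)=\inf\Big\{\alpha\in(0,1]:\ \inf_{\eta\ge0}\Big(\eta+\frac1\alpha\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}(u-\eta)^+\Big)\le\tau\Big\},$$

with value 1 if the set is empty. We write $\rho_i=\rho_{\tau_i}(u_i)$.

**Lemma 1.** *Let $\alpha\in[0,1)$. Then $\rho_\tau(u)\le\alpha$ if and only if some $\eta\in[0,\tau]$ satisfies*

$$\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}(u-\eta)^+\le\alpha(\tau-\eta).\tag{1}$$

*In that case, $\mathbb E_{\mathbb P}u\le\alpha\tau$ for every $\mathbb P\in\mathcal F$ with $\mathbb P(u>0)\le\alpha$.*

*Proof.* See Appendix A.1.

We write $\rho\preceq\rho'$ if, after both vectors are sorted in nonincreasing order, the first is lexicographically no larger. The equitable design problem is to minimize $\rho$ in this order over all $c\in\mathcal C$ and all policies.

## 4 Solution Approach

### 4.1 The Comonotone Relaxation

Fix a scenario. For type (M), let $F_i$ be the given marginal. For (E) and (U), put

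$$q=\frac{\mu-\underline d}{\overline d-\underline d},\qquad \bar\nu=2q(\overline d-\mu),\qquad\theta=\min\{1,\nu/\bar\nu\},$$

and let $F_i$ assign the masses

$$\theta(1-q),\quad 1-\theta,\quad\theta q\qquad\text{to}\qquad\underline d,\quad\mu,\quad\overline d.\tag{2}$$

If $\mu$ is an endpoint of the range, demand is deterministic and $F_i$ is a point mass.

With $\omega$ uniform on $(0,1)$, the vector $(F_i^{-1}(\omega))_i$ takes finitely many values $d^1\le\dots\le d^K$, with probabilities $\pi_1,\dots,\pi_K>0$. We call $k$ the *level* and write $t_k=\sum_{l\ge k}\pi_l$. For (E) and (U) we have $K\le2n+1$. For (M), $K$ is at most the total number of marginal atoms. Doing this in every scenario defines a distribution $\mathbb P^\circ\in\mathcal F$.

**Definition 2.** A *plan with capacities $c$* assigns a shipment $y^{sk}\in\mathcal Y(c)$ to each scenario and level. Its *nominal risks* are the SSM values of its shortages, computed with $\{\mathbb P^\circ\}$ in place of $\mathcal F$.

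Every policy restricts to a plan whose nominal risks are at most the policy's SSM values. Our main result is an approximate converse.

**Theorem 1.** *Let $\mathcal F$ be of type (M), (E) or (U). Consider any plan with capacities $c$ and nominal risks $(\alpha_i)_{i\in\mathcal L}$.*

*(i) In the pooled case, there is a policy with capacity $c$ such that $\rho_i\le\frac32\kappa\,\alpha_i$ for all $i$.*

*(ii) In every network, there is a policy with capacities $(2+2\ln h)\,c$ such that $\rho_i\le\kappa\,\alpha_i$ for all $i$.*

*Both policies can be constructed and evaluated in time polynomial in the size of the plan and the instance.*

*Proof.* See Appendix A.6.

For exact rational arithmetic, $\ln h$ may be replaced throughout by any rational upper bound.

By Lemma 1, a plan with nominal risks at most given targets $\alpha_i$ exists exactly when the following system is feasible:

$$y^{sk}\in\mathcal Y(c),\qquad 0\le\eta_i\le\tau_i,\qquad\mathbb E_{\mathbb P^\circ}\Big(d_i-\sum_{e\in\mathcal E_i}y_e-\eta_i\Big)^+\le\alpha_i(\tau_i-\eta_i)\quad\text{if }\alpha_i<1.\tag{3}$$

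This is a linear program of polynomial size, and it remains linear when $c$ is a variable.

**Corollary 1.** *Let a plan minimize the nominal risks lexicographically over all $c\in\mathcal C$ and all plans. Let $\hat\rho$ be the SSM vector of the policy that Theorem 1 builds from it. Let $\rho$ be the SSM vector of any policy with capacities in $\mathcal C$. Then $\hat\rho\preceq\frac32\kappa\rho$ in case (i). In case (ii), with its enlarged capacities, $\hat\rho\preceq\kappa\rho$.*

*For a given pooled stock, a policy whose largest SSM is at most $\frac32\kappa$ times the optimum plus $\varepsilon$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* See Appendix A.6.

**Remark 1.** The lexicographic plan can be sought with the branch-and-bound method of Li et al. (2024), using (3) at each node. We make no polynomial-time claim for that outer search or for integer first-stage decisions.

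### 4.2 Reduction to Layers

Fix a scenario and thresholds $\eta_i\ge0$. Set $d^0=0$ and split the demand above $\eta_i$ into layers:

$$D_i^k=(d_i^k-\eta_i)^+,\qquad\Delta_i^k=D_i^k-D_i^{k-1}\ge0.$$

**Lemma 2.** *There are explicit functions $\xi_i^k(d_i)\in[0,1]$ such that, conditional on the scenario and under every $\mathbb P\in\mathcal F$,*

$$(d_i-\eta_i)^+\le\sum_k\Delta_i^k\,\xi_i^k(d_i)\quad\text{a.s.},\qquad\mathbb E_{\mathbb P}\,\xi_i^k(d_i)\le\kappa t_k.$$

*Proof.* See Appendix A.2.

The number $\xi_i^k$ measures how much of layer $k$ has occurred at location $i$. Reduce the plan's shipments if necessary so that

$$v_i^k:=D_i^k-\sum_{e\in\mathcal E_i}y_e^k\ge0,$$

without changing the unmet part of $D_i^k$. Put $V_i=\sum_k\pi_kv_i^k$. Let $\mathbf t$ be the vector whose $(i,k)$ entry is $t_k$.

**Definition 3.** A *$(\Gamma,C)$-rule* consists of a map $Y:[0,1]^{\mathcal L\times[K]}\to\mathcal Y(\Gamma c)$ and linear forms $\Phi_i$ with nonnegative coefficients such that, for all $i$ and $\xi$,

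$$\sum_k\Delta_i^k\xi_i^k-\sum_{e\in\mathcal E_i}Y_e(\xi)\le\Phi_i(\xi),\qquad\Phi_i(\mathbf t)\le CV_i.\tag{4}$$

The expectation of a linear form does not depend on how its arguments are coupled. A rule therefore answers all the adversaries at once.

### 4.3 A Common Stock

As the level rises, a unit of stock passes from frequent claims to rarer ones. The next lemma shares that unit when the claims can occur in any combination.

**Lemma 3.** *For any $p_1>\dots>p_J>p_{J+1}=0$, there are $g_j\in[0,1]$ and $w_{jl}\ge0$, $j<l$, such that*

$$\sum_{j\in S}g_j-\sum_{j,l\in S,\ j<l}w_{jl}\le1\qquad\text{for all }S\subseteq[J],\tag{5}$$

$$(1-g_j)p_j+\sum_{l>j}w_{jl}p_l\le\tfrac32p_{j+1}\qquad\text{for all }j\in[J].\tag{6}$$

*Proof.* See Appendix A.3.

Claim $j$ is offered the share $g_j$, less $w_{jl}$ for each rarer claim $l$ that occurs. Inequality (5) keeps the total within one unit, and (6) bounds the expected shortage.

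**Proposition 1.** *In the pooled case, every plan admits a $(1,3/2)$-rule.*

*Proof.* See Appendix A.4.

### 4.4 General Networks

In a network, a location refused at one depot turns to another and may displace someone there. We account for this feedback by a linear system.

Delete resources of zero capacity together with their routes. Put $\delta_k=\pi_k/t_k$, so that $t_{k+1}=(1-\delta_k)t_k$. For $l>k$, let

$$\delta_{kl}=\min\big\{\delta_l,\ (\delta_{k+1}+\dots+\delta_l-\ln h)^+\big\}.$$

For a vector $\beta=(\beta_i^k)$, define the resource loads and route congestion

$$L_r^k(\beta)=\frac1{c_r}\sum_{e\in\mathcal E^r}y_e^k\beta_{i(e)}^k,\qquad z_e^k(\beta)=\sum_{r\in\mathcal R_e}\sum_{l>k}\delta_{kl}L_r^l(\beta).$$

Coordinates with $D_i^k=0$ are fixed at zero. For the others, consider

$$D_i^{k+1}\hat\beta_i^{k+1}=\Delta_i^{k+1}\xi_i^{k+1}+(1-\delta_k)v_i^k\hat\beta_i^k+\sum_{e\in\mathcal E_i}y_e^k\Big[(1-\delta_k)^2\hat\beta_i^k+\delta_kz_e^k(\hat\beta)\Big]\tag{7}$$

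for $k=0,\dots,K-1$. When $k=0$, only the first term on the right is present.

**Algorithm 1** (reallocation for an observed $\xi$)

1. Solve (7) for $\hat\beta$. Set the backlog $Q_i=0$ for every location.
2. For $k=1,\dots,K$ and every $i$ with $D_i^k>0$:
   - Add $\Delta_i^k\xi_i^k$ to $Q_i$, and set $\beta_i^k=Q_i/D_i^k$.
   - For $e\in\mathcal E_i$, set $Y_e^k=y_e^k\beta_i^k\,\delta_k\big(2-\delta_k-z_e^k(\hat\beta)\big)^+$.
   - Subtract from $Q_i$ the shipments $\sum_{e\in\mathcal E_i}Y_e^k$ and the written-off demand $\delta_kv_i^k\beta_i^k$.
3. Return $Y_e=\sum_kY_e^k$.

**Proposition 2.** *For every network and plan, (7) has a unique solution, and Algorithm 1 gives a $(2+2\ln h,\,1)$-rule.*

*Proof.* See Appendix A.5.

## 5 Tightness Results

### 5.1 Limits of the Relaxation

**Theorem 2.** *Let $\varepsilon>0$. Statements (i)–(iii) hold for each of the types (M), (E) and (U).*

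*(i) There is a pooled instance in which a plan has all nominal risks at most $1/3$, while every policy with the same stock has $\max_i\rho_i\ge1/2-\varepsilon$.*

*In each of the following instances, a plan with unit capacities has all nominal risks at most $1/2$. The bounds apply to every policy that has all capacities equal to $\Gamma$ and $\max_i\rho_i\le1/2$.*

*(ii) There is a pooled instance requiring $\Gamma\ge2-\varepsilon$.*

*(iii) For every prime $h$, there is an instance with $h$ resources per route requiring $\Gamma\ge\frac12\log_2h$.*

*(iv) For every $n\ge2$, there is a pooled instance of type (U) requiring $\Gamma\ge n/4$.*

*Proof.* See Appendix A.7.

For (M) and (E), these bounds match Theorem 1 exactly in the pooled and depot cases, and in order of magnitude for general $h$. For (U), the pooled risk gap lies between 3/2 and 2. Part (iv) shows that, for (U), no constant capacity multiplier allows $\kappa$ to be replaced by 1.

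### 5.2 Limits of Affine Policies

**Proposition 3.** *For every $n\ge4$ and $\varepsilon\in(0,1/6)$, there is a pooled instance of type (U) with $n$ locations and the following properties. Some policy with stock 1 has $\max_i\rho_i\le6\varepsilon$. Every policy that is affine in $(d,|d-\mu|)$ and uses stock at most $n/4$ has $\max_i\rho_i=1$.*

*Proof.* See Appendix A.8.

This class contains the policies produced by the affinely adjustable counterpart of Li et al. (2024). The small gaps in their experiments therefore cannot hold on all instances.

## 6 Managerial Insights and Conclusions

The results have three practical implications.

- **Planning for simultaneous demand gives a reliable benchmark.** With moment information, at most $2n+1$ demand vectors per scenario determine the attainable individual risks up to the factors of Theorem 1.
- **Unknown dependence has a bounded price in stock.** With known marginals and uncapacitated roads, twice the comonotone stock keeps every promise of the comonotone plan, however many regions are served.
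- **Affine policies should be checked against the benchmark.** They can fail when regions differ widely in how often they need relief. System (3) provides a lower bound without vertex enumeration.

The exact pooled gap for type (U) remains open, as does a constant risk guarantee for several depots without extra stock. Our lower bounds concern the comonotone relaxation and do not rule out better algorithms based on other relaxations.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

The function $G(\eta)=\sup_{\mathbb P}\mathbb E_{\mathbb P}(u-\eta)^+$ is nonnegative and continuous, so the inner infimum in Definition 1 is attained. Hence $\rho_\tau(u)\le\alpha$ exactly when, for each $\alpha'\in(\alpha,1]$, some $\eta\in[0,\tau]$ has $G(\eta)\le\alpha'(\tau-\eta)$. By compactness of $[0,\tau]$, this is equivalent to (1). The last claim follows from

$$\mathbb E_{\mathbb P}u\le\mathbb E_{\mathbb P}(u-\eta)^++\eta\,\mathbb P(u>0).\qquad\square$$

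### A.2 Proof of Lemma 2

We construct a random rounding $X_i$ of $d_i$, by a procedure independent of $\mathbb P$, with three properties:

- $X_i$ is almost surely an atom of $F_i$.
- $\mathbb E[X_i\mid d_i]=d_i$.
- Each upper tail probability of $X_i$ is at most $\kappa$ times that of $F_i$.

For (M), and for deterministic demand, take $X_i=d_i$. Otherwise, round $d_i$ to the endpoints of $[\underline d,\mu]$ or $[\mu,\overline d]$, whichever contains it, preserving its conditional mean. This also preserves the MAD. The result has law (2) with parameter $\theta'=\mathbb E|d_i-\mu|/\bar\nu\le\theta$. For (E) we have $\theta'=\theta$, and the construction is complete.

For (U), let

$$\kappa_\theta=\frac1{1-\theta+\theta^2}\in[1,4/3],\qquad\sigma=\kappa_\theta\theta^2,\qquad\text{so that }1-\sigma=\kappa_\theta(1-\theta).$$

If the first rounding gives $\mu$, then with probability $\sigma$ round again to $\{\underline d,\overline d\}$, preserving the mean. The final law is (2) with parameter $\theta''=\sigma+(1-\sigma)\theta'$. We have

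$$\theta''\le\sigma+(1-\sigma)\theta=\kappa_\theta\theta,\qquad1-\theta''\le1-\sigma=\kappa_\theta(1-\theta).$$

Each mass is thus at most $\kappa_\theta$ times its mass under $F_i$, which gives all three properties.

Set $\xi_i^k(d_i)=\Pr(X_i\ge d_i^k\mid d_i)$ if $d_i^k>d_i^{k-1}$, and $\xi_i^k=0$ otherwise. In the first case, $F_i$ gives mass $t_k$ to $[d_i^k,\infty)$, so $\mathbb E\xi_i^k\le\kappa t_k$. By Jensen's inequality, almost surely,

$$\sum_k\Delta_i^k\xi_i^k(d_i)=\mathbb E[(X_i-\eta_i)^+\mid d_i]\ge(d_i-\eta_i)^+.\qquad\square$$

### A.3 Proof of Lemma 3

We choose points $(a_j,b_j)$ in the triangle $\mathcal T$ with vertices $(0,0)$, $(1,1/3)$ and $(1,1)$, and set

$$g_j=\frac{a_j+b_j}2,\qquad w_{jl}=\frac{a_jb_l+b_ja_l}2.$$

**Every such choice satisfies (5).** The left side of (5) is affine in each pair $(a_j,b_j)$ separately, so it suffices to check vertices of $\mathcal T$. Suppose $N$ indices of $S$ have nonzero pairs, and $m$ of these pairs equal $(1,1)$. The left side is then

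$$\frac{N(5-N)-2m(N-2)}6.$$

This is 0 for $N=0$ and $(4+2m)/6\le1$ for $N=1$. For integers $N\ge2$ it is at most $N(5-N)/6\le1$. (The case $m=0$ is the inequality behind a bound of Dawson and Sankoff, 1967.)

**An invariant region.** Let

$$f(A)=2A-\tfrac89A^2,\qquad\mathcal K=\{(A,B):A/3\le B\le f(A)\}.$$

The set $\mathcal K$ is convex. It contains $(1,1)$ and the segment from $(0,0)$ to $(15/8,5/8)$. On $\mathcal K$,

$$0\le A\le\tfrac{15}8,\qquad A+B\le\tfrac{81}{32}<3,\qquad A+3B\le\tfrac{147}{32}<\tfrac{23}5.$$

We choose the pairs in decreasing order of $j$, with $a_j>0$, so that (6) holds and

$$(A_j,B_j):=\frac1{p_j}\sum_{l\ge j}p_l\,(a_l,b_l)\in\mathcal K.$$

For $j=J$, take $(1,1)$. For $j<J$, write $\lambda=p_{j+1}/p_j\in(0,1)$ and $(A,B)=(A_{j+1},B_{j+1})$, where $A>0$. The choice $(a,b)$ gives the new state $(a,b)+\lambda(A,B)$, and (6) becomes

$$a(1-\lambda B)+b(1-\lambda A)\ge2-3\lambda.\tag{8}$$

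**Case 1: $\lambda\ge7/15$.** Take $(a,b)=(1-\lambda)(15/8,5/8)\in\mathcal T$. The new state lies in $\mathcal K$ by convexity. The left side of (8) minus the right side is at least

$$\tfrac58(1-\lambda)\big(4-\tfrac{23}5\lambda\big)-(2-3\lambda)=\tfrac18(23\lambda^2-19\lambda+4).$$

This is positive because $19^2<16\cdot23$.

**Case 2: $\lambda<7/15$.** Put $A'=1+\lambda A$, and take

$$a=1,\qquad b=\min\{1,\ f(A')-\lambda B\}.$$

The point $(1,1/3)/(1-\lambda)$ lies in $\mathcal K$. By convexity, so does $(1,1/3)+\lambda(A,B)$. Hence $b\ge1/3$, the pair $(a,b)$ lies in $\mathcal T$, and the new state lies in $\mathcal K$.

If $b=1$, then (8) follows from $A+B\le3$. Otherwise (8) is equivalent to

$$f(A')(2-A')-1\ge\lambda\big(B(3-A')-3\big).\tag{9}$$

Write $3-A'=\frac32x^2$ with $x>0$. Since $A'\ge1$, we have $x^2\le4/3$. Use $\lambda=(A'-1)/A$, the bound $B\le f(A)$, and the arithmetic–geometric mean inequality. The right side of (9) is then at most

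$$(A'-1)\Big(3x^2-\tfrac43x^2A-\frac3A\Big)\le\big(2-\tfrac32x^2\big)(3x^2-4x).$$

The left side of (9) equals $(2-x^2)(2x^2-1)(\frac32x^2-1)-1$. Subtracting the last bound from it gives

$$-3x^6+14x^4-6x^3-14x^2+8x+1=(x-1)^2\big[1+x(x+2)(5-3x^2)\big]\ge0.\qquad\square$$

### A.4 Proof of Proposition 1

**Step 1: make shortages monotone.** We use an exchange argument in the spirit of comonotone improvement (Landsberger and Meilijson, 1994). Consider all plans with

$$0\le y_i^k\le D_i^k,\qquad\sum_iy_i^k\le c,\qquad\sum_k\pi_kv_i^k\le V_i.$$

Choose one that minimizes $\sum_{i,k}\pi_k(v_i^k)^2$. We claim that $v_i^k\le v_i^{k+1}$ for all $i$ and $k<K$.

Suppose that $v_i^k>v_i^{k+1}$. The stock is exhausted at level $k$, since otherwise we could increase $y_i^k$. Also $y_i^{k+1}>y_i^k$. Hence some $j$ has $y_j^{k+1}<y_j^k$, and therefore $v_j^{k+1}>v_j^k$.

Move $\epsilon/\pi_k$ units from $j$ to $i$ at level $k$, and $\epsilon/\pi_{k+1}$ units from $i$ to $j$ at level $k+1$. For small $\epsilon>0$, this is feasible and preserves expected shortages. The objective changes at rate

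$$2(v_i^{k+1}-v_i^k)+2(v_j^k-v_j^{k+1})<0,$$

a contradiction.

Thus a plan with monotone shortages exists, and one can be found by linear programming. With $y^0=0$, it satisfies

$$\gamma_i^k:=(y_i^k-y_i^{k-1})^+\le\Delta_i^k.$$

**Step 2: divide the stock into cells.** Identify the stock with $[0,c)$, initially unassigned, and pass through the levels in order. At level $k$, each location whose delivery decreases first releases the excess. Each location $i$ then acquires unassigned points of total length $\gamma_i^k$. Always release and acquire the leftmost eligible points. This creates at most one breakpoint per location and level. The stock is thus divided into at most $nK+1$ intervals, called cells, each of which changes hands as a whole.

For a cell $I$, list its acquisitions as $(i_1,k_1),\dots,(i_J,k_J)$, with $k_1<\dots<k_J$. Apply Lemma 3 with $p_j=t_{k_j}$. Put $\zeta_j=\xi_{i_j}^{k_j}$ and

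$$x_j=\Big(g_j\zeta_j-\sum_{l>j}w_{jl}\zeta_l\Big)^+,\qquad\phi_j=(1-g_j)\zeta_j+\sum_{l>j}w_{jl}\zeta_l.$$

The rule delivers $|I|x_j$ to location $i_j$.

If $\zeta$ is binary, apply (5) to $S=\{j:x_j>0\}$ to obtain $\sum_jx_j\le1$. Since $\sum_jx_j$ is convex in $\zeta$, the same bound holds on $[0,1]^J$. The rule therefore uses at most $c$.

**Step 3: bound the shortages.** Let $\sum^{(i)}$ denote the sum over all pairs $(I,j)$ with $i_j=i$. Define

$$\Phi_i(\xi)=\sum_k(\Delta_i^k-\gamma_i^k)\xi_i^k+\sum\nolimits^{(i)}|I|\,\phi_j.$$

We have $\sum^{(i)}|I|\zeta_j=\sum_k\gamma_i^k\xi_i^k$ and $\zeta_j-x_j\le\phi_j$. These give the first inequality in (4).

Acquisition $j$ holds its cell only at levels from $k_j$ until the next acquisition. These levels have total probability $p_j-p_{j+1}$. Hence $\sum_k\pi_ky_i^k\le\sum^{(i)}|I|(p_j-p_{j+1})$. By (6),

$$\begin{aligned}\tfrac23\Phi_i(\mathbf t)&\le\sum_k(\Delta_i^k-\gamma_i^k)t_k+\sum\nolimits^{(i)}|I|\,p_{j+1}\\&=\sum_k\Delta_i^kt_k-\sum\nolimits^{(i)}|I|\,(p_j-p_{j+1})\\&\le\sum_k\pi_k(D_i^k-y_i^k)\le V_i.\qquad\square\end{aligned}$$

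### A.5 Proof of Proposition 2

**Step 1: the weights.** The weights $\delta_{kl}$ arise by removing the first $\ln h$ units of mass from $\delta_{k+1},\delta_{k+2},\dots$, or all the mass if there is less. We claim that

$$\sum_{l>k}(\delta_l-\delta_{kl})\le\ln h,\qquad\sum_{l>k}\delta_{kl}t_l\le\frac{t_{k+1}}h.\tag{10}$$

The first bound is immediate. The second is trivial if all $\delta_{kl}$ vanish. Otherwise, let $m$ be the first index with $\delta_{km}>0$, and put $\epsilon=\delta_m-\delta_{km}$. Then $\epsilon+\sum_{k<l<m}\delta_l=\ln h$. Since $\sum_{l\ge m}\delta_lt_l=t_m$,

$$\sum_{l>k}\delta_{kl}t_l=(1-\epsilon)t_m=t_{k+1}(1-\epsilon)\prod_{k<l<m}(1-\delta_l)\le t_{k+1}e^{-\ln h}.$$

**Step 2: the linear system.** Write (7) as $\hat\beta=M\hat\beta+W\xi$, where $M$ and $W$ are nonnegative matrices. Feasibility of the plan gives $L_r^l(\mathbf t)\le t_l$. By (10) and $|\mathcal R_e|\le h$, it follows that $z_e^k(\mathbf t)\le t_{k+1}$. At $\hat\beta=\xi=\mathbf t$, the right side of (7) is therefore at most

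$$t_{k+1}\Big(\Delta_i^{k+1}+v_i^k+\sum_{e\in\mathcal E_i}y_e^k\Big)=t_{k+1}D_i^{k+1}.$$

Thus, on the coordinates with $D_i^k>0$,

$$M\mathbf t+W\mathbf t\le\mathbf t.\tag{11}$$

In particular, $\bar M=\operatorname{diag}(\mathbf t)^{-1}M\operatorname{diag}(\mathbf t)$ is substochastic.

For each $i$, the row of the first level with $D_i^k>0$ is zero. Every later row $(i,k+1)$ has a positive entry in column $(i,k)$, because $D_i^k>0$ and $\delta_k<1$ for $k<K$. From every row, a zero row can therefore be reached in fewer than $K$ steps along positive entries. All row sums of $\bar M^K$ are consequently below 1.

It follows that $(I-M)^{-1}=\sum_{j\ge0}M^j$ exists and is nonnegative. So $\hat\beta(\xi)=(I-M)^{-1}W\xi$ is linear with nonnegative coefficients. By (11), $\hat\beta(\mathbf t)\le\mathbf t$.

**Step 3: the shortages.** After round $k$, the backlog at $i$ is

$$\beta_i^k\Big((1-\delta_k)v_i^k+\sum_{e\in\mathcal E_i}y_e^k\Big[1-\delta_k\big(2-\delta_k-z_e^k(\hat\beta)\big)^+\Big]\Big).\tag{12}$$

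Each square bracket lies in $[0,1]$. If $\beta_i^k\in[0,1]$, then (12) lies in $[0,D_i^k]$, and adding the next layer gives $\beta_i^{k+1}\in[0,1]$. Hence $0\le\beta\le1$ by induction.

Each square bracket is also at most $(1-\delta_k)^2+\delta_kz_e^k(\hat\beta)$. Using $\beta_i^k\le1$, we see that (12) is at most

$$(1-\delta_k)v_i^k\beta_i^k+\sum_{e\in\mathcal E_i}y_e^k\big[(1-\delta_k)^2\beta_i^k+\delta_kz_e^k(\hat\beta)\big].$$

Comparison with (7) and a second induction give $\beta\le\hat\beta$.

Since $\delta_K=1$ and $z_e^K=0$, the final backlog is zero. All demand is thus shipped or written off, and

$$\sum_k\Delta_i^k\xi_i^k-\sum_{e\in\mathcal E_i}Y_e=\sum_k\delta_kv_i^k\beta_i^k\le\sum_k\delta_kv_i^k\hat\beta_i^k(\xi)=:\Phi_i(\xi).$$

By Step 2, $\Phi_i(\mathbf t)\le\sum_k\delta_kt_kv_i^k=V_i$.

**Step 4: the capacities.** Fix a resource $r$. Put $\ell_k=L_r^k(\beta)\in[0,1]$ and $Z_k=\sum_{l>k}\delta_l\ell_l$. For $e\in\mathcal E^r$, the inequality $\hat\beta\ge\beta$ and (10) give

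$$z_e^k(\hat\beta)\ge\sum_{l>k}\delta_{kl}\ell_l\ge(Z_k-\ln h)^+.$$

The interval $[Z_k,Z_{k-1}]$ has length $\delta_k\ell_k\le\delta_k$. On this interval, $(z-\ln h)^+\le\delta_k+(Z_k-\ln h)^+$. Therefore

$$\begin{aligned}\frac1{c_r}\sum_{e\in\mathcal E^r}Y_e&\le\sum_k\delta_k\ell_k\big(2-\delta_k-(Z_k-\ln h)^+\big)^+\\&\le\int_0^\infty\big(2-(z-\ln h)^+\big)^+\,dz=2+2\ln h.\qquad\square\end{aligned}$$

### A.6 Proofs of Theorem 1 and Corollary 1

Let $u_i^\circ$ be the plan's shortage. If $\alpha_i<1$, Lemma 1 provides $\eta_i\in[0,\tau_i]$ with

$$\mathbb E_{\mathbb P^\circ}(u_i^\circ-\eta_i)^+\le\alpha_i(\tau_i-\eta_i).$$

If $\alpha_i=1$, take $\eta_i=0$.

In each scenario, form the layers for these thresholds and take the $(\Gamma,C)$-rule of Proposition 1 or 2. Ship $Y(\xi(d))$, with $\xi$ from Lemma 2. Since $\Phi_i\ge0$, almost surely

$$(u_i-\eta_i)^+=\Big((d_i-\eta_i)^+-\sum_{e\in\mathcal E_i}Y_e\Big)^+\le\Phi_i(\xi(d)).$$

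Under any $\mathbb P\in\mathcal F$, the conditional expectation of the right side is at most $\kappa\Phi_i(\mathbf t)\le\kappa CV_i$. Moreover, $V_i$ is the conditional expectation of $(u_i^\circ-\eta_i)^+$ under $\mathbb P^\circ$. If $\kappa C\alpha_i<1$, averaging over scenarios gives

$$\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}(u_i-\eta_i)^+\le\kappa C\alpha_i(\tau_i-\eta_i),$$

and Lemma 1 yields $\rho_i\le\kappa C\alpha_i$. If $\kappa C\alpha_i\ge1$, this bound is trivial.

For the running time, $\eta_i$ can be chosen among $0$, $\tau_i$ and the values of $u_i^\circ$, by piecewise linearity. In each scenario, the pooled rule needs one linear program and at most $nK+1$ applications of Lemma 3. The numbers there have polynomial length, because the recursion for $A_j$ is affine and does not involve $B_j$. The network rule needs one linear system with at most $nK$ unknowns and one pass through the levels. This proves Theorem 1.

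For Corollary 1, let $\hat\alpha$ be the lexicographically minimal nominal vector. A policy with SSM vector $\rho$ restricts to a plan with nominal vector $\alpha\le\rho$. Componentwise order implies $\preceq$, so $\hat\alpha\preceq\alpha\preceq\rho$. Hence

$$\hat\rho\le\kappa C\hat\alpha\preceq\kappa C\rho.$$

For the last statement, bisect on a common target in (3) to accuracy $\varepsilon/2$, and apply Theorem 1(i). $\square$

### A.7 Proof of Theorem 2

All instances have one scenario. In (i)–(iii), $F_i$ is Bernoulli with mean $p_i\le1/2$. For types (E) and (U), use the range $[0,1]$, mean $p_i$ and $\nu_i=2p_i(1-p_i)$. For each type, $\mathcal F$ then contains every coupling of these Bernoulli laws, and $\mathbb P^\circ$ is their comonotone coupling.

**Lemma 4.** *Let $m$ be a nonnegative measure on subsets $S\subseteq\mathcal L$ such that*

$$m(i\in S)=1,\qquad p_i\,m(i,j\in S)\le p_j\qquad\text{for all }i,j.$$

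*If a policy has $\rho_i\le\alpha$, where $p_i\le\alpha<1$, then*

$$\sum_{S\ni i}m(S)\,u_i(\mathbf 1_S)\le\alpha\tau_i/p_i.$$

*Proof.* Give probability $p_im(S)$ to $\mathbf 1_S$ for each $S\ni i$. On the remaining event, of probability at least $1/2$, set $d_i=0$. Each other demand must still equal 1 with probability $p_j-p_im(i,j\in S)\in[0,1/2]$, which can be arranged on that event. The resulting law lies in $\mathcal F$ and has $\mathbb P(u_i>0)\le p_i$. Apply Lemma 1. $\square$

**(i)** Take stock 1 and $p_i=\tau_i=3^{-i}$ for $i\in[n]$. The plan that serves the largest index with positive demand has expected shortages at most $\tau_i/3$. Its nominal risks are thus at most $1/3$.

Put $m(\{i,j\})=3^{-|i-j|}$ for $i\ne j$. Since $\sum_{j\ne i}3^{-|i-j|}<1$, adding mass on singletons meets the conditions of Lemma 4.

Suppose all $\rho_i\le\alpha$, with $1/3\le\alpha<1$. When two locations each demand one unit, their shortages sum to at least 1. Summing Lemma 4 over $i$ gives

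$$n\alpha\ge\sum_{i<j}3^{-(j-i)}\ge\sum_{x\ge1}(n-x)3^{-x}=\frac n2-\frac34.$$

Let $n$ grow.

**(ii)** Fix an integer $N\ge2$ and let $\lambda=(N-1)/(N+1)$. Take $p_i=\lambda^i/2$ and $\tau_i=2\lambda p_i$ for $i\in[n]$. The same priority plan has expected shortages at most $\lambda p_i=\tau_i/2$.

We build a random set of $N$ integers by inserting a gap into an interval. Let $U$ be uniform on $[N-1]$. Independently, let $\Pr(G=g)=(1-\lambda)\lambda^g$ for $g\ge0$, so that $\mathbb EG=(N-1)/2$. Put

$$T=\{1,\dots,U\}\cup\{U+G+1,\dots,N+G\}.$$

Let $\psi(x)$ be the expected number of $a\in T$ with $a+x\in T$. We claim that $\psi(x)=N\lambda^x$ for integers $x\ge0$.

The interval $[N]$ has $(N-x)^+$ pairs at distance $x$. Each is separated by the cut with probability $x/(N-1)$. Thus

$$\psi(x)=A_x+(1-\lambda)\sum_{j=0}^x\lambda^{x-j}B_j,$$

where

$$A_x=(N-x)^+\frac{N-1-x}{N-1},\qquad B_x=(N-x)^+\frac x{N-1}.$$

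For $x\ge1$, direct substitution gives

$$\psi(x)-\lambda\psi(x-1)=A_x-\lambda A_{x-1}+(1-\lambda)B_x=\frac{(N-x)^+}{N-1}\big(N-1-\lambda(N+1)\big)=0.$$

Since $\psi(0)=N$, the claim follows.

For nonempty $S\subseteq[n]$, define

$$m(S)=\frac1N\sum_{a\in\mathbb Z}\Pr\big((T+a)\cap[n]=S\big).$$

Then $m(i\in S)=1$ and $m(i,j\in S)=\lambda^{|i-j|}$, so Lemma 4 applies. The total mass of $m$ is at most $(n+N+\mathbb EG)/N\le(n+2N)/N$.

If all $\rho_i\le1/2$, Lemma 4 gives

$$\sum_{S\ni i}m(S)\,y_i(\mathbf 1_S)\ge1-\lambda=\frac2{N+1}.$$

Summing over $i$ and using the stock constraint yields

$$\Gamma\ge\frac{2N}{N+1}\cdot\frac n{n+2N}.$$

Let $n$ and then $N$ grow.

**(iii)** Let $H=\lfloor\log_2h\rfloor+1\le h$. The locations are the pairs $(k,x)\in[H]\times\mathbb Z_h$, with $p_{(k,x)}=\tau_{(k,x)}=2^{-k}$. The resources are the pairs $(a,b)\in\mathbb Z_h^2$. Location $(k,x)$ has one route, which uses the $h$ resources with $ak+b\equiv x\pmod h$.

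Each resource is used by exactly one location for each $k$. With unit capacities, a plan can therefore fully serve all locations with the largest $k$ that has positive demand. Its nominal risks are at most $1/2$.

For each resource, give mass $1/h$ to the set of locations that use it. As $h$ is prime, two distinct locations share at most one resource. Hence, for $i\ne j$,

$$m(i,j\in S)\le1/h\le2^{1-H}\le p_j/p_i.$$

Lemma 4 gives $\sum_{S\ni i}m(S)y_i(\mathbf 1_S)\ge1/2$ for each of the $Hh$ locations. The total mass of $m$ is $h$, and the locations in each charged set together receive at most $\Gamma$. Thus $h\Gamma\ge Hh/2$, so $\Gamma\ge\frac12\log_2h$.

**(iv)** Let $p_i=2^{-i}$. Use the range $[0,n2^n]$, mean 1, $\nu_i=2(1-p_i)$ and $\tau_i=2-p_i$. Then $F_i$ has mass $1-p_i$ at zero, and mass at most $1/(n2^n)$ at the upper endpoint.

Give the unit of stock to the largest index with positive demand. The expected shortage of $i$ is then at most $1-p_i/2=\tau_i/2$, so the nominal risks are at most $1/2$.

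The type (U) set contains the law with $d_i\sim F_i$ and $d_j=1$ for $j\ne i$. Under it, Lemma 1 gives

$$1-\frac{p_i}2\ge\mathbb Eu_i\ge1-p_i\,y_i(\mathbf 1)-\frac\Gamma{n2^n}.$$

Hence $y_i(\mathbf 1)\ge1/2-\Gamma/n$. Summing over $i$ gives $\Gamma\ge n/2-\Gamma$. $\square$

### A.8 Proof of Proposition 3

Use one scenario with range $[0,1]$, mean $p_i=\varepsilon^i$, $\nu_i=2p_i(1-p_i)$ and $\tau_i=p_i/3$. The priority plan with stock 1 has expected shortages at most $\varepsilon p_i=3\varepsilon\tau_i$. Theorem 1(i) gives a policy with all $\rho_i\le6\varepsilon$.

A policy that is affine in $(d,|d-\mu|)$ is additively separable in the coordinates of $d$. For $d\in\{0,1\}^n$, nonnegativity gives

$$y_i(d)\le y_i(d)+y_i(\mathbf 1-d)=y_i(\mathbf 0)+y_i(\mathbf 1).$$

If the stock is at most $n/4$, the right sides sum to at most $n/2$. Some location $i$ therefore receives at most $1/2$ at every binary demand vector. Its expected shortage under $\mathbb P^\circ$ is at least $p_i/2>\tau_i$, so $\rho_i=1$. $\square$
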